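# A Short Proof of Superlinear Convergence for the Wright–Ralph Infeasible-Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the superlinear convergence theorem of Wright and Ralph for monotone complementarity problems. The algorithm and assumptions are theirs: the iterates are bounded and, near the solution set, the Jacobian is Lipschitz and the Newton step is of the order of the complementarity gap. The proof shows that the iterates keep a fixed relative margin inside the admissible set, so that fast steps need not be counted. It also gives the exact order of convergence and removes a restriction on the parameters.

## 1 Introduction

Let $f$ be a map into $\mathbb R^n$ that is continuously differentiable on an open set containing $\mathbb R^n_+$ and satisfies $(x'-x)^T(f(x')-f(x))\ge0$ for all $x,x'\in\mathbb R^n_+$. The monotone complementarity problem asks for a pair $z=(x,y)$ with

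$$y=f(x),\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

Its solution set is written $\mathcal S$.

The algorithm of Wright and Ralph [12] for (1) combines centered *safe* steps with uncentered *fast* steps. Their main result [12, Theorem 4.4] says that, under Assumption 1 below, only fast steps are eventually taken. Moreover, the gap $\mu=x^Ty/n$ converges with Q-order at least $1+\tau$, and the infeasibility with R-order at least $1+\tau$, where $\tau\in(0,1)$ is a parameter. The two kinds of step come from Wright's work on linear problems [10, 11], and Ralph and Wright [5, 6] later extended them to variational inequalities. For different algorithms, Monteiro and Wright [4] obtain Q-orders below two on linear problems from uncentered steps alone, and Tseng [7] obtains quadratic convergence under nondegeneracy.

The difficulty is that each fast step may use up a fixed fraction of the room left in the admissible set, while the next step length depends on that room. The proof in [12] allows for this loss at every fast step. It counts these steps, relates the count to the algorithm's tolerances by induction, and shows that $\mu^\tau$ shrinks faster than the tolerances do. The resulting recurrence has an unbounded coefficient, and its order is extracted by arguments cited from [11, 13]. The fact that $\mu\to0$ comes from the framework of Kojima, Noma, and Yoshise [3].

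We estimate the loss that actually occurs. A single number $m$ measures the room left. Safe steps do not decrease $m$, and a late fast step loses only a fraction $O(\mu^{1-\tau})$ of it. These fractions are summable, so $m$ stays away from zero. The step length formula then shows directly that $\mu_{k+1}/\mu_k^{1+\tau}$ lies between two positive constants. This is stronger than the rate in [12], and it needs no counter, no comparison of decay rates, and no separate argument for the Q-order. Summable losses are a familiar device, already built into the tolerances of [10, 12]. What is different here is that the loss is compared with the remaining margin.

Section 2 describes the algorithm and the margin. Section 3 proves global convergence for bounded iterates by the usual compactness argument for Armijo searches, and Section 4 proves the main theorem. Section 5, which the main theorem does not use, recovers its applications to nondegenerate and linear problems. None of the proofs relies on a cited result.

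Norms are Euclidean unless marked otherwise. For a pair $z=(x,y)$ we write $\mu=x^Ty/n$, $r=y-f(x)$, $X=\operatorname{diag}(x)$, and $Y=\operatorname{diag}(y)$. The vector of ones is $e$. An index $k$ refers to the iterate $z^k$, and constants in $O(\cdot)$ do not depend on $k$.

## 2 The Algorithm

The parameters are

$$\chi,\kappa,\tau,\rho\in(0,1),\quad \bar\sigma,\bar\gamma\in(0,\tfrac12),\quad \bar\alpha\in(0,1],\quad \beta_0>0,\quad 0<\gamma_{\min}<\gamma_{\max}\le\tfrac12 .$$

Our $\tau$ is the $\hat\tau$ of [12]. That paper also requires $\rho<\min(\bar\gamma^{1/\tau},1-\kappa)$, which we do not need. The starting point $z^0>0$ satisfies $\|r^0\|\le\beta_0\mu_0$ and $x_i^0y_i^0\ge\gamma_{\max}\mu_0$ for all $i$.

At $z>0$, the direction with centering parameter $\sigma$ solves

$$Df(x)\Delta x-\Delta y=r,\qquad Y\Delta x+X\Delta y=-XYe+\sigma\mu e. \tag{2}$$

Monotonicity makes $Df(x)$ positive semidefinite, so $Df(x)+X^{-1}Y$ is invertible and (2) has a unique solution. The trial points $z(\alpha)$, $\alpha\in[0,1]$, are given by

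$$x(\alpha)=x+\alpha\Delta x,\qquad y(\alpha)=y+\alpha\Delta y+g(\alpha),$$

where, as long as $x(\alpha)\ge0$,

$$g(\alpha)=f(x(\alpha))-f(x)-\alpha Df(x)\Delta x=\int_0^\alpha\big[Df(x(s))-Df(x)\big]\Delta x\,ds. \tag{3}$$

The residual at $z(\alpha)$ is $(1-\alpha)r$, and we write $\mu(\alpha)$ for its gap. Multiplying out and using (2) gives

$$x_i(\alpha)y_i(\alpha)=(1-\alpha)x_iy_i+\alpha\sigma\mu+E_i(\alpha),\qquad E_i(\alpha)=\alpha^2\Delta x_i\Delta y_i+x_i(\alpha)g_i(\alpha). \tag{4}$$

Let $P_t=\prod_{j=1}^t(1-\bar\gamma^j)$, so that $P_t$ decreases strictly from $P_0=1$ to a limit $\beta_L>0$. If $r\ne0$, let $t$ be the least nonnegative integer with $P_t\le\beta_0\mu/\|r\|$, and put $\hat\beta=\bar\gamma^{t+1}$. Lemma 2.1 will show that $t$ exists at every such iterate. If $r=0$, put $\hat\beta=1$. Finally, set

$$\tilde\gamma=\min\Big(\gamma_{\max},\ \min_i\frac{x_iy_i}{\mu}\Big),\qquad \hat\gamma=\gamma_{\min}+\bar\gamma(\tilde\gamma-\gamma_{\min}),\qquad d=\min(\tilde\gamma-\hat\gamma,\ \hat\beta).$$

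Each kind of step takes the first $\alpha$ among $\alpha^0,\chi\alpha^0,\chi^2\alpha^0,\dots$ for which $z(\alpha)\ge0$ and its tests hold. (The sign requirement is implicit in [12].)

**Safe step.** Choose any $\sigma\in[\bar\sigma,\frac12]$ and $\alpha^0\in[\bar\alpha,1]$. The tests are

$$x_i(\alpha)y_i(\alpha)\ge\tilde\gamma\,\mu(\alpha)\ \text{ for all } i,\qquad (1-\alpha)\mu\le\mu(\alpha)\le\big(1-\kappa\alpha(1-\sigma)\big)\mu. \tag{5}$$

**Fast step.** Take $\sigma=0$ and $\alpha^0=1-\mu^\tau/d$, and abandon the step if $\alpha^0\le0$. The tests are

$$x_i(\alpha)y_i(\alpha)\ge\hat\gamma\,\mu(\alpha)\ \text{ for all } i,\qquad \mu(\alpha)\ge(1-\hat\beta)(1-\alpha)\mu. \tag{6}$$

**Iteration $k$.** Stop if $\mu_k=0$. Otherwise compute the fast step from $z^k$, and accept it as $z^{k+1}$ if its gap is at most $\rho\mu_k$. If it is abandoned or not accepted, take a safe step.

Writing $\alpha_k$ for the accepted step length and $\nu_k=\prod_{j<k}(1-\alpha_j)$, we have $r^k=\nu_kr^0$.

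For the analysis, define the *margin* $m$ of a pair $z>0$ by

$$m=\min(\tilde\gamma-\gamma_{\min},\ 1-\lambda),\qquad \lambda=\frac{\beta_L\|r\|}{\beta_0\mu}.$$

It is continuous in $z$, and it is nonnegative exactly on the admissible set

$$\Omega_{++}=\{z>0:\ \|r\|\le(\beta_0/\beta_L)\mu,\ \ x_iy_i\ge\gamma_{\min}\mu\ \text{ for all } i\}.$$

(The preprint of [12] prints $\bar\gamma$ in this definition. We read it as $\gamma_{\min}$, the bound that the algorithm maintains.) At a positive trial point,

$$\lambda(z(\alpha))=\lambda\,\frac{(1-\alpha)\mu}{\mu(\alpha)}. \tag{7}$$

**Lemma 2.1** *Let $z>0$ have margin $m>0$. Then $\hat\beta$ is defined and*

$$\tfrac12\bar\gamma\,m\le d\le m. \tag{8}$$

*A positive trial point has margin at least $m$ if it satisfies (5), and has positive margin if it satisfies (6).*

*Proof.* If $r=0$, then $\hat\beta=1=1-\lambda$. If $r\ne0$, then $t$ is the least index with $\lambda\le\beta_L/P_t$, and it exists because $\lambda<1$. Thus $\lambda<P_{t+1}/P_t=1-\hat\beta$. For $t\ge1$, minimality gives

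$$\lambda>\beta_L/P_{t-1}=\prod_{j\ge t}(1-\bar\gamma^j)\ge1-2\bar\gamma^t,$$

and the bound $\lambda\ge1-2\bar\gamma^t$ is trivial for $t=0$. In all cases, therefore, $\frac12\bar\gamma(1-\lambda)\le\hat\beta\le1-\lambda$. Together with $\tilde\gamma-\hat\gamma=(1-\bar\gamma)(\tilde\gamma-\gamma_{\min})$, this proves (8).

Under (5), $\tilde\gamma$ does not decrease, and by (7) $\lambda$ does not increase. Under (6), the new $\tilde\gamma$ is at least $\hat\gamma>\gamma_{\min}$. The new $\lambda$ is zero if $r=0$, and otherwise is at most $\lambda/(1-\hat\beta)<1$. ∎

By the tests, an accepted point is either positive or has $\mu=0$ and $r=0$, in which case it solves (1). Since $m_0>0$, the lemma gives $m_k>0$ at every nonterminal iterate. The fast line search is finite because (6) holds strictly at $\alpha=0$. Finiteness of the safe line search follows from the next lemma, applied to a single point.

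## 3 Global Convergence

No hypotheses on $f$ beyond those of Section 1 are needed here.

**Lemma 3.1** *For each compact set $\mathcal K$ of positive pairs there is $\hat\alpha\in(0,1]$ such that $z(\alpha)$ is positive and satisfies (5) for all $z\in\mathcal K$, $\sigma\in[\bar\sigma,\frac12]$, and $\alpha\in[0,\hat\alpha]$.*

*Proof.* The solution of (2) is continuous in $(z,\sigma)$, hence bounded on $\mathcal K\times[\bar\sigma,\frac12]$. By (3) and uniform continuity of $Df$ on compact sets, $g(\alpha)=o(\alpha)$ as $\alpha\downarrow0$, uniformly in $(z,\sigma)$. Hence $z(\alpha)>0$ for small $\alpha$ and $E(\alpha)=o(\alpha)$, again uniformly. From (4) and its average over $i$, the three slacks in (5) satisfy

$$\begin{aligned}
x_i(\alpha)y_i(\alpha)-\tilde\gamma\mu(\alpha)&\ge\alpha\sigma(1-\tilde\gamma)\mu+o(\alpha),\\
\mu(\alpha)-(1-\alpha)\mu&=\alpha\sigma\mu+o(\alpha),\\
\big(1-\kappa\alpha(1-\sigma)\big)\mu-\mu(\alpha)&=\alpha(1-\kappa)(1-\sigma)\mu+o(\alpha).
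\end{aligned}$$

Each coefficient of $\alpha$ on the right is at least $\frac12(1-\kappa)\bar\sigma\min_{\mathcal K}\mu>0$. ∎

**Theorem 3.2** *If the sequence of iterates is infinite and bounded, then $\mu_k\to0$ and $\operatorname{dist}(z^k,\mathcal S)\to0$.*

*Proof.* The sequence $\mu_k$ decreases. Suppose its limit $\mu_\infty$ is positive. Since $x_i^ky_i^k\ge\gamma_{\min}\mu_\infty$, the bounded iterates lie in a compact set of positive pairs. By Lemma 3.1, every safe step then has length at least $a=\min(\bar\alpha,\chi\hat\alpha)$. Each iteration therefore multiplies $\mu$ by at most $\max(\rho,1-\kappa a/2)<1$, a contradiction.

Thus $\mu_k\to0$, and $r^k\to0$ because $z^k\in\Omega_{++}$. Every limit point of the bounded sequence consequently lies in $\mathcal S$. ∎

## 4 Superlinear Local Convergence

Let $\Omega_{++}(\delta)=\{z\in\Omega_{++}:\operatorname{dist}(z,\mathcal S)\le\delta\}$. The following is Assumption 1 of [12].

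**Assumption 1** *The sequence of iterates is infinite and bounded, and there are $\delta,C>0$ such that*

*(i) at every $z\in\Omega_{++}(\delta)$, the solution of (2) with $\sigma=0$ satisfies $\|(\Delta x,\Delta y)\|\le C\mu$;*

*(ii) $Df$ is Lipschitz on the projection of $\Omega_{++}(\delta)$ onto the $x$ variables.*

From now on, $z(\alpha)$, $E(\alpha)$, and $\alpha^0$ refer to the fast step from $z^k$. We use the assumption only through the following consequence.

**Condition 1** *The sequence of iterates is infinite and $\mu_k\to0$. There is $C_1>0$ such that, for all large $k$,*

$$\|E(\alpha)\|_\infty\le C_1\mu_k^2\quad\text{whenever } \alpha\in(0,1] \text{ and } z(s)\in\Omega_{++} \text{ for all } s\in[0,\alpha).$$

**Lemma 4.1** *Assumption 1 implies Condition 1.*

*Proof.* By Theorem 3.2, $\mu_k\to0$ and eventually $z^k\in\Omega_{++}(\delta/2)$, so $(\Delta x,\Delta y)=O(\mu_k)$. Let $\alpha$ be as in the condition. The points $x(s)$, $s\le\alpha$, lie in a fixed compact subset of $\mathbb R^n_+$, on which $Df$ is bounded. Hence (3) gives $z(s)-z^k=O(\mu_k)$, and for large $k$ we have $z(s)\in\Omega_{++}(\delta)$ for all $s<\alpha$. The Lipschitz bound now applies in (3) and gives $g(\alpha)=O(\mu_k^2)$. By (4), $E(\alpha)=O(\mu_k^2)$. ∎

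The next lemma is the central step. One estimate shows both that the first trial point passes its tests and that it uses almost none of the margin.

**Lemma 4.2** *Suppose that Condition 1 holds, and put $\eta_k=2C_1\mu_k^{1-\tau}$. For every sufficiently large $k$ at which $\alpha^0>0$, the point $z(\alpha^0)$ is positive, satisfies (6), and obeys*

$$\left|\frac{\mu(\alpha^0)}{(1-\alpha^0)\mu_k}-1\right|\le\eta_k,\qquad m(z(\alpha^0))\ge(1-\eta_k)\,m_k. \tag{9}$$

*Proof.* Take $k$ so large that the bound in Condition 1 applies and $\eta_k<1$, and drop the index. Set $\epsilon=\eta d/2$, so that $2\epsilon<d<\tilde\gamma\le\frac12$. Let $\alpha$ be the largest number in $(0,\alpha^0]$ such that $z(s)$ is positive with positive margin for all $s\in[0,\alpha)$. It exists by continuity.

Since $1-\alpha\ge\mu^\tau/d$, we have

$$\|E(\alpha)\|_\infty\le C_1\mu^2\le\epsilon(1-\alpha)\mu .$$

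Thus (4) yields

$$\frac{x_i(\alpha)y_i(\alpha)}{(1-\alpha)\mu}\ge\tilde\gamma-\epsilon>0,\qquad \left|\frac{\mu(\alpha)}{(1-\alpha)\mu}-1\right|\le\epsilon. \tag{10}$$

By continuity $z(\alpha)\ge0$, so (10) gives $z(\alpha)>0$. From (10) and (7),

$$\frac{x_i(\alpha)y_i(\alpha)}{\mu(\alpha)}\ge\frac{\tilde\gamma-\epsilon}{1+\epsilon}\ge\tilde\gamma-2\epsilon,\qquad \lambda(z(\alpha))\le\frac{\lambda}{1-\epsilon}\le\lambda+2\epsilon. \tag{11}$$

Because $d\le m$, it follows that

$$m(z(\alpha))\ge m-\eta d\ge(1-\eta)m>0.$$

If $\alpha<\alpha^0$, continuity would now contradict the maximality of $\alpha$. Hence $\alpha=\alpha^0$, and (9) is proved. Finally, $\tilde\gamma-2\epsilon\ge\tilde\gamma-d\ge\hat\gamma$ and $\epsilon\le d\le\hat\beta$, so (10) and (11) give (6). ∎

The main theorem follows by summing the losses in (9).

**Theorem 4.3** *Suppose that Assumption 1 holds, or only Condition 1. Then, for all large $k$, the algorithm accepts a fast step without backtracking, and*

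*(i) there are $c_1,c_2>0$ with $c_1\mu_k^{1+\tau}\le\mu_{k+1}\le c_2\mu_k^{1+\tau}$ for all large $k$, so $\mu_k\to0$ superlinearly with Q-order exactly $1+\tau$;*

*(ii) $\nu_k/\mu_k$ has a finite limit, so $\nu_k\to0$ with R-order at least $1+\tau$. Unless some $\nu_k$ is zero, the limit is positive and $\nu_k$ also has Q-order exactly $1+\tau$.*

*Proof.* Let $\mathcal F$ be the set of iterations at which a fast step is accepted. The gap always decreases, and it is multiplied by at most $\rho$ at each $k\in\mathcal F$. Hence

$$\sum_{k\in\mathcal F}\eta_k\le\frac{\eta_0}{1-\rho^{1-\tau}}<\infty .$$

Choose $K$ so that Lemma 4.2 applies and $\eta_k<1$ for $k\ge K$. Safe steps do not decrease the margin, so (9) gives

$$m_k\ \ge\ m_K\prod_{j\in\mathcal F,\ j\ge K}(1-\eta_j)\ >\ 0\qquad(k\ge K).$$

By (8), there is $d_*>0$ with $d_*\le d_k\le\frac12$ for all $k\ge K$.

It follows that $\alpha^0=1-\mu_k^\tau/d_k$ is positive for large $k$. By Lemma 4.2 the fast search then stops at $\alpha^0$, with $\mu(\alpha^0)\le2\mu_k^{1+\tau}/d_*$. This is eventually at most $\rho\mu_k$. All large $k$ therefore belong to $\mathcal F$ and satisfy

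$$\mu_{k+1}=(1+\xi_k)(1-\alpha_k)\mu_k=\frac{1+\xi_k}{d_k}\,\mu_k^{1+\tau},\qquad|\xi_k|\le\eta_k .$$

This proves (i). Since $\nu_{k+1}=(1-\alpha_k)\nu_k$, it also gives

$$\frac{\nu_{k+1}}{\mu_{k+1}}=\frac1{1+\xi_k}\,\frac{\nu_k}{\mu_k}.$$

As $\sum|\xi_k|<\infty$, the product of the factors $1+\xi_k$ converges to a positive number, and (ii) follows. ∎

## 5 Nondegenerate and Linear Problems

Wright and Ralph apply their theorem to two classes of problems. They treat nondegenerate problems with the help of a further result from [3], and they cite [9] for linear problems. We verify both cases directly. A solution $z^*$ is *strictly complementary* if $x^*+y^*>0$. The sets $B=\{i:x_i^*>0\}$ and $N=\{i:y_i^*>0\}$ then partition the indices.

**Assumption 2** *The set $\mathcal S$ consists of one strictly complementary solution $z^*$. The matrix $Df(x^*)_{BB}$ is nonsingular, $Df$ is Lipschitz near $x^*$, and some $\bar x>0$ has $f(\bar x)>0$.*

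We begin with a convex-combination inequality of a kind standard for infeasible methods; see Kojima [2].

**Lemma 5.1** *Suppose that the sequence of iterates is infinite and that $\bar x\ge0$ satisfies $\bar y=f(\bar x)\ge0$. Then $\mu_k\to0$. If $(\bar x,\bar y)>0$, the iterates are bounded.*

*Proof.* Drop the index $k$. Since $f(x)=y-\nu r^0$, monotonicity gives

$$(x-x^0)^T\big(y-y^0+(1-\nu)r^0\big)\ge0,\qquad (x-\bar x)^T(y-\bar y-\nu r^0)\ge0 .$$

Adding these with weights $\nu$ and $1-\nu$, we obtain

$$\begin{aligned}
&\big(\nu y^0+(1-\nu)\bar y\big)^Tx+\big(\nu x^0+(1-\nu)\bar x\big)^Ty\\
&\qquad\le n\mu+\nu n\mu_0+(1-\nu)\bar x^T\bar y+\nu(1-\nu)(\bar x-x^0)^Tr^0.
\end{aligned} \tag{12}$$

The right side is bounded. So the iterates are bounded if $(\bar x,\bar y)>0$, and also if $\inf_k\nu_k>0$.

Suppose that $\mu_k\not\to0$. Then only finitely many steps are fast, and the last test in (5) gives $\sum\alpha_k<\infty$. Hence either $\inf_k\nu_k>0$ or some $\alpha_k=1$. In the latter case $z^{k+1}$ is positive with zero residual and can serve as $(\bar x,\bar y)$. Either way the iterates are bounded, which contradicts Theorem 3.2. ∎

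Part (a) of the next result is [12, Theorem 5.3], with the same nonsingularity argument. Step estimates like the one in (b) go back to Ye and Anstreicher [14] and Wright [9]. Our derivation compares the Newton point with a nearby complementary pair, in the spirit of Tseng [8].

**Theorem 5.2** *Suppose that the algorithm does not terminate finitely.*

*(a) Assumption 2 implies Assumption 1.*

*(b) If $f(x)=Mx+q$ and a strictly complementary solution $z^*$ exists, then Condition 1 holds.*

*In either case the conclusions of Theorem 4.3 hold.*

*Proof.* (a) Lemma 5.1 gives boundedness. Suppose $Df(x^*)u=v$ and $Y^*u+X^*v=0$. Then $u_N=0$ and $v_B=0$, so $Df(x^*)_{BB}u_B=0$ and $(u,v)=0$. The matrix of (2) therefore has a bounded inverse near $z^*$. The right side of (2) is $O(\mu)$ on $\Omega_{++}$, so Assumption 1 holds for small $\delta$.

(b) Lemma 5.1 gives $\mu_k\to0$. Since $g=0$, it suffices to prove $\Delta x_i\Delta y_i=O(\mu)$ times $x_iy_i$, because $x_iy_i\le n\mu$.

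First, $(y^*)^Tx+(x^*)^Ty=O(\mu)$. If $r^0=0$, this follows directly from monotonicity. Otherwise it follows from (12) with $(\bar x,\bar y)=z^*$, since $\nu=\|r\|/\|r^0\|=O(\mu)$. Thus $x_N$ and $y_B$ are $O(\mu)$. As $x_iy_i\ge\gamma_{\min}\mu$, the components of $x_B$ and $y_N$ stay away from zero.

The linear system $x'_N=0$, $(Mx'+q)_B=0$ is solved by $x^*$, and $x$ satisfies it up to an error $O(\mu)$. It therefore has a solution $x'$ with $x-x'=O(\mu)$. Put $y'=f(x')$, so that $y-y'=O(\mu)$ and $x_i'y_i'=0$ for all $i$. Set $u=x+\Delta x-x'$ and $v=y+\Delta y-y'$. By (2),

$$v=Mu,\qquad y_iu_i+x_iv_i=(x_i-x_i')(y_i-y_i')=O(\mu^2).$$

Squaring the second equation, dividing by $x_iy_i$, and summing gives

$$\sum_i x_iy_i\big[(u_i/x_i)^2+(v_i/y_i)^2\big]+2u^TMu=O(\mu^3).$$

Since $u^TMu\ge0$, all the ratios $u_i/x_i$ and $v_i/y_i$ are $O(\mu)$. Hence $\Delta x_i/x_i=O(\mu)$ for $i\in B$, and $\Delta y_i/y_i=O(\mu)$ for $i\in N$. By (2), $\Delta x_i/x_i+\Delta y_i/y_i=-1$. The product of these two ratios is therefore $O(\mu)$ for every $i$, as required. ∎

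## 6 Conclusions

Under Assumption 1, the tolerance $d_k$ of the Wright–Ralph algorithm does not tend to zero, although the acceptance tests would allow it to. Once this is known, the rate of convergence can be read from the initial step length, for any acceptance threshold $\rho\in(0,1)$.

The same proof covers Hölder continuous Jacobians. If Assumption 1(ii) is weakened to Hölder continuity with exponent $\omega\in(\tau,1]$, the proof of Lemma 4.1 gives $\|E(\alpha)\|_\infty\le C_1\mu_k^{1+\omega}$. The rest of Section 4 then holds with $\eta_k=2C_1\mu_k^{\omega-\tau}$ and with $\rho^{\omega-\tau}$ in the geometric sum. This enlarges the range $\tau<\omega^2+\omega-1$ stated in [12, Section 7]. The orders of convergence in this paper may be read in the standard sense of [1, Chapter 9].
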